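# Order Averaging of Constant-Stepsize SGD for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharp risk bound for one-pass averaged SGD in overparameterized linear regression differs from that of ridge regression in two ways. It caps the stepsize at the inverse trace of the data covariance, and it contains a variance term that survives without label noise. We show that both differences come from processing the sample in a particular order. Once the output of SGD is averaged over all orders of the same sample, the extra term disappears and the stepsize may approach $2/(\alpha\lambda_1)$, where $\lambda_1$ is the top eigenvalue and $\alpha\ge3$ bounds the kurtosis. This is the mean-square stability threshold of SGD in dimension one. It is sharp, and for Gaussian data it equals $2/(3\lambda_1)$ in every dimension. Below the threshold, with well-specified noise, we determine the excess risk with its exact leading constant whenever the effective dimension is $o(N)$, assuming only fourth moments. We also give problems on which the order average is consistent while SGD, ridge regression and gradient descent all fail, however they are tuned. The main tool is a dimension-free inequality for products of a complex Gaussian matrix, with a sharp exponential rate.

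## 1 Introduction

The order of an i.i.d. sample carries no information, yet the output of stochastic gradient descent (SGD) depends on it. By the Rao–Blackwell theorem, averaging the output over orders can only lower a convex risk. This paper asks how much it lowers the risk. Overparameterized linear regression is a good place to ask, because Zou et al. (2021) determined the risk of a single run there up to constants.

**One run of SGD.** Let $x$ lie in a separable Hilbert space, and let $H=\mathbb E[xx^\top]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $w^*$ minimize $L(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$. The excess risk is $\mathcal E(w)=\frac12\|w-w^*\|_H^2$. Given $N\ge2$ i.i.d. examples and a deterministic $w_0$, define

$$
w_t=w_{t-1}+\gamma\,(y_t-\langle w_{t-1},x_t\rangle)\,x_t,\qquad \bar w=\frac1{N-s}\sum_{t=s}^{N-1}w_t .
$$

Throughout, either $s=0$ (iterate averaging) or $N/2\le s\le N-1$ (tail averaging). Put $\eta_0=w_0-w^*$, with coordinates $\eta_0[i]$ in the eigenbasis of $H$, and

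$$
D=\sum_i\min\{1,(N\gamma\lambda_i)^2\},\quad
\mathrm{Bias}=\sum_i\frac{\lambda_i\eta_0[i]^2}{\max\{1,N\gamma\lambda_i\}^2},\quad
\mathrm{Init}=\sum_i\frac{\lambda_i\eta_0[i]^2}{\max\{1,N\gamma\lambda_i\}} .
$$

The main upper and lower bounds of Zou et al. (2021) give

$$
\mathbb E\,\mathcal E(\bar w)\asymp \mathrm{Bias}+\sigma^2\frac DN+\mathrm{Init}\cdot\frac DN
\qquad\text{for }\ \gamma\le\frac1{2\alpha\operatorname{tr}H}. \tag{1}
$$

Here $s=0$, $N\ge500$, and the label noise is $\mathcal N(0,\sigma^2)$ and independent of $x$. The features satisfy Assumptions 1 and 2 below, and $\mathbb E[xx^\top Axx^\top]-HAH\succeq\beta\operatorname{tr}(HA)H$ for some $\beta>0$ and all $A\succeq0$. The constants in (1) depend on $\alpha$ and $\beta$.

The first two terms of (1) have the same form as the risk of ridge regression. The third does not, and it can dominate when the noise is small. Moreover, the lower bound in (1) holds for all $\gamma<1/\lambda_1$, which can be a far larger range than that of the upper bound.

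**Averaging over orders.** Let $\bar w^{\pi}$ be the output when the same $N$ examples are processed in the order $\pi$. We study

$$
\hat w=\frac1{N!}\sum_\pi\bar w^\pi ,
$$

and its Monte Carlo version $\hat w_M$, the average over $M$ independent uniformly random orders.

**Our contributions.**

1. We show that the risk of $\hat w$ consists of the first two terms of (1) alone, and we identify the leading constant. The trace of $H$ appears in neither the bound nor the stepsize condition.
2. We find the exact stepsize threshold, $\gamma\lambda_1=2/\alpha$. The admissible range includes stepsizes at which a single run has exponentially large risk.
3. We give a Gaussian problem on which $\hat w$ has excess risk $O(N^{-1/2})$, while SGD, ridge regression and gradient descent (GD) have excess risk $\Omega(1)$.
4. In the setting of (1), we show that using $M$ orders divides the third term by $M$ and leaves the other two unchanged, up to constants.

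**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|v\|_A^2=v^\top Av$. The transpose never includes complex conjugation. We set $(N)_m=N(N-1)\cdots(N-m+1)$. A standard complex Gaussian has independent $\mathcal N(0,\frac12)$ real and imaginary parts. A *circular Gaussian* is a complex-linear image of a vector of independent standard complex Gaussians.

## 2 Main Results

### 2.1 The Risk of Order-Averaged SGD

We use the upper-bound assumptions of Zou et al. (2021).

**Assumption 1 (Regularity).** $H$ is positive definite with finite trace, $\mathbb Ey^2<\infty$, and $w^*$ exists.

**Assumption 2 (Fourth moment).** For some $\alpha\ge3$, we have $\mathbb E\langle v,x\rangle^4\le\alpha\|v\|_H^4$ for all $v$.

By Cauchy–Schwarz, this is equivalent to $\mathbb E[xx^\top Axx^\top]\preceq\alpha\operatorname{tr}(HA)H$ for all $A\succeq0$. Gaussian data have $\alpha=3$, and a smaller constant can always be replaced by $3$.

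**Assumption 3 (Noise).** The residual $\xi=y-\langle w^*,x\rangle$ satisfies $\mathbb E[\xi^2xx^\top]\preceq\sigma^2H$.

Optimality of $w^*$ gives $\mathbb E[\xi x]=0$. We call the model *well-specified* if $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]=\sigma^2$. Define the polynomials

$$
p(z)=\frac1{N-s}\sum_{t=s}^{N-1}(1-\gamma z)^t,\qquad q(z)=\frac{1-p(z)}z .
$$

**Theorem 1 (Linearization).** Fix $0<\delta<2/\alpha$. There are $c,C>0$, depending only on $\alpha$ and $\delta$, with the following property. If Assumptions 1–3 hold, $\gamma\lambda_1\le\delta$ and $D+1\le cN$, then

$$
\hat w-w^*=p(H)\eta_0+q(H)\,\frac1N\sum_{t=1}^N\xi_tx_t+\Delta,
$$

where $\mathbb E\Delta=0$ and

$$
\mathbb E[\Delta\Delta^\top]\preceq\frac CN\Big(\mathrm{Bias}+\sigma^2\frac{D+1}N\Big)V,\qquad V=H\Big(H+\frac I{N\gamma}\Big)^{-2}.
$$

The first two terms are the error of averaged GD run with the gradient $H(w-w^*)-\frac1N\sum_t\xi_tx_t$. So $\hat w$ behaves as if it knew the population covariance.

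**Theorem 2 (Excess risk).** Under the conditions of Theorem 1,

$$
\mathbb E\,\mathcal E(\hat w)\le\frac12\|p(H)\eta_0\|_H^2+C(\sigma^2+\mathrm{Bias})\frac DN\le C'\Big(\mathrm{Bias}+\sigma^2\frac DN\Big).
$$

If also $s=0$ and the model is well-specified, then

$$
\mathcal I\le\mathbb E\,\mathcal E(\hat w)\le\Big(1+C\,\frac{D+1}N\Big)\mathcal I,
\qquad
\mathcal I=\frac12\|p(H)\eta_0\|_H^2+\frac{\sigma^2}{2N}\sum_i(1-p(\lambda_i))^2 ,
$$

and $\mathcal I\ge\frac1{128}(\mathrm{Bias}+\sigma^2D/N)$. Both lower bounds hold without the condition on $D$. The constants depend only on $\alpha$ and $\delta$.

Thus, in the well-specified case with $s=0$, fixed $\sigma^2>0$ and $\gamma\lambda_1\le\delta$, the estimator $\hat w$ is consistent if and only if $\mathrm{Bias}\to0$ and $D/N\to0$. The condition on $D$ excludes no consistent sequence of problems.

**A lower bound.** The stepsize range cannot be enlarged.

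**Theorem 3 (The threshold is sharp).** Suppose Assumption 1 holds, $\mathbb Ex=0$, the coordinate $x[1]$ is independent of the others, and $\mathbb Ex[1]^4=\alpha\lambda_1^2$ with $\alpha\ge3$. Let $\xi$ be independent of $x$, with mean zero and variance $\sigma^2$. With $\mu=\min\{\gamma\lambda_1,1\}$,

$$
\mathbb E\,\mathcal E(\hat w)\ge\frac{\sigma^2\mu^2}{2N^4}\,(1-2\mu+\alpha\mu^2)^{N-2}.
$$

The base exceeds one exactly when $\gamma\lambda_1>2/\alpha$. For centered Gaussian data with $D=o(N)$, the transition therefore occurs at $\gamma\lambda_1=2/3$, whatever the rest of the spectrum.

### 2.2 Comparisons to SGD, Ridge Regression and GD

Under sub-Gaussian assumptions, ridge regression with penalty $\lambda\ge0$ has risk bounds of the form $\mathrm{Bias}+\sigma^2D/N$. There $1/(N\gamma)$ is replaced by $\lambda+\frac1N\sum_{i>k}\lambda_i$ for a critical index $k$ (Tsigler and Bartlett, 2023). A long spectral tail thus forces ridge regression to regularize heavily. Many large eigenvalues force a single run of SGD to do the same. The order average is free of both constraints.

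**Theorem 4 (Separation).** Let $x\sim\mathcal N(0,H)$, where $H$ has $\lceil\sqrt N\rceil$ eigenvalues equal to $1$, one eigenvalue $\lambda_*=\frac12N^{-3/4}$ with unit eigenvector $v$, and $N^4$ eigenvalues equal to $N^{-3}$. Let $w^*=v/\sqrt{\lambda_*}$, $w_0=0$ and $s=0$, with independent $\mathcal N(0,1)$ noise.

1. For $\gamma=1/2$, we have $\mathbb E\,\mathcal E(\hat w)=O(N^{-1/2})$.
2. For every $\gamma>0$ and $M\ge1$, we have $\mathbb E\,\mathcal E(\hat w_M)\ge\min\{\frac18,\frac{4^{N-1}}{2MN^2}\}$. In particular, $\mathbb E\,\mathcal E(\bar w)\ge\frac18$.
3. Let $\mathbf X$ be the design matrix and $\mathbf y$ the label vector. With probability tending to one, every estimator $\mathbf X^\top\varphi(\mathbf X\mathbf X^\top)\mathbf y$ with $|\varphi(u)|\le2/u$ has excess risk at least $\frac12-o(1)$.

Part 3 covers minimum-norm interpolation, ridge regression with any nonnegative penalty, and GD from zero with any stable stepsize and stopping time. Part 2 shows that the gain on this problem requires exponentially many random orders.

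## 3 Further Related Work

The analysis of averaged SGD goes back to Polyak and Juditsky (1992). For least squares it was developed by Bach and Moulines (2013), Dieuleveut and Bach (2016) and Jain et al. (2018). The closest work to ours is Zou et al. (2021). Zhao, Li and Gu (2026) obtain matching bounds for tail averaging under a spectral feedback condition. Ranade and Sahai (2026) study one pass at large stepsizes in a stylized spiked model, and Wan and Fang (2026) improve one-pass rates by preconditioning and momentum. These results do not average over orders of one sample. Wu et al. (2025) show that GD and SGD are incomparable, and the flat tail in Theorem 4 is adapted from their hard example for GD.

Under sampling with replacement, the algorithmic mean of SGD is empirical GD. Theorem 4 shows that the mean over permutations can behave very differently. Permutation averages of matrix products are the subject of the arithmetic–geometric mean conjecture of Recht and Ré (2012), who also considered random matrices. Lai and Lim (2020) disproved the general conjecture. That literature compares optimization rates on a given data set, whereas we study population risk.

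The estimator $\hat w$ is a U-statistic of order nearly $N$ (Hoeffding, 1948). U-statistics built from matrix products appear in higher-order influence functions (Robins et al., 2008) and in Kong and Valiant (2018). Chang and Kuchibhotla (2026) use corrections of logarithmic order around a pilot estimate, evaluated with random permutations, in dimension $d$ with $d\log^2(eN)=o(N)$. Here there is no pilot or truncation, so every degree must be controlled, in terms of $D$ alone.

Several ingredients of the proof are classical. The link between degenerate U-statistics and Gaussian chaos appears in Dynkin and Mandelbaum (1983), and the holomorphic form of the chaos norm is due to Bargmann (1961). Expanding a Gaussian polynomial around a set of constant probability is Borell's method (see Ledoux and Talagrand, 1991).

## 4 Proof Outline

This section states the three lemmas behind Theorem 1. Complete proofs are in the appendices.

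### 4.1 Preliminaries

Replacing $x$ by $\sqrt\gamma\,x$ and $w$ by $w/\sqrt\gamma$, we may take $\gamma=1$. We work in finite dimension and remove this restriction in Appendix A.4. Put $\nu=\alpha-1$ and $X_t=(x_tx_t^\top-H,\ \xi_tx_t)$.

If every $X_t$ were equal to the same pair $(Z,\zeta)$, the centered output of SGD would be

$$
\Phi(Z,\zeta)=p(H+Z)\eta_0+q(H+Z)\zeta .
$$

Let $\Phi_m$ be the homogeneous part of degree $m$ of this polynomial.

Write $X_1=\sum_k\varepsilon_ke_k$, where the $e_k$ are deterministic and the real random variables $\varepsilon_k$ are centered and orthonormal. Define $(G,h)=\sum_kg_ke_k$ with independent standard complex Gaussians $g_k$. Then $G$ is complex symmetric, and every complex-linear functional $\ell$ satisfies $\mathbb E|\ell(G,h)|^2=\mathbb E|\ell(X_1)|^2$.

### 4.2 The Orthogonal Decomposition

**Lemma 5.** We have $\hat w-w^*=p(H)\eta_0+\sum_{m=1}^NU_m$, where the $U_m$ are centered and mutually uncorrelated. Moreover $U_1=\frac1N\sum_t\Phi_1(X_t)$, and for every real $a$,

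$$
\mathbb E\langle a,U_m\rangle^2=\frac{\mathbb E|a^\top\Phi_m(G,h)|^2}{(N)_m}.
$$

This identity is exact, which is why four moments suffice. It is also the only step that uses the averaging over orders.

### 4.3 Bounding Gaussian Products

**Lemma 6.** Let a square matrix $W$ and a vector $u$ be jointly circular Gaussian. Suppose that for all complex $a,b$,

$$
\mathbb E|a^\top Wb|^2\le\nu|a|^2|b|^2,\qquad\mathbb E|a^\top u|^2\le\tau^2|a|^2 .
$$

There is an absolute constant $C_0$ such that, for every deterministic complex matrix $B$ and every $m\ge1$,

$$
\big\|a^\top(WB)^{m-1}u\big\|_{L^2}\le7m^2\tau|a|\,\nu^{\frac{m-1}2}\Big[(m!)^{\frac1{2m}}\|B\|+C_0\sqrt{\|B\|_F^2+\|B\|^2\log m}\Big]^{m-1}.
$$

The scalar case shows that the coefficient one in front of $(m!)^{1/(2m)}$ is optimal. In our application $\|B\|_F^2\lesssim D$. Treating the $m!$ Gaussian pairings separately would give terms of size $m!\,(CD/N)^{m-1}$, which grow once $m$ exceeds about $N/D$. Lemma 6 gives $(C(D+m)/N)^{m-1}$, up to a polynomial factor.

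### 4.4 Bounding Each Degree

Let $\tilde p(z)=-(1-z)^N/(Nz)$ if $s=0$, and $\tilde p=p$ otherwise. Call a simple closed contour $\Gamma$ *admissible* if it encloses $[0,\delta]$ and

$$
|z-\lambda|\ge\tfrac19(\lambda+1/N)\qquad\text{for all }z\in\Gamma,\ \lambda\in[0,\delta].
$$

For such a contour, put $J=N\oint_\Gamma|\tilde p(z)|\,|dz|$ and $\rho=\max_{z\in\Gamma,\,\lambda\in[0,\delta]}\lambda/|z-\lambda|$. Note that $\rho\le9$.

**Lemma 7.** For every admissible contour and $1\le m\le N$,

$$
\mathbb E\langle a,U_m\rangle^2\le C(\mathrm{Bias}+\sigma^2)\|a\|_V^2\,E_m,\qquad
E_m=\frac{m^4J^2\nu^{m-1}}{(N)_m}\Big[\rho\,(m!)^{\frac1{2m}}+C\sqrt{D+\log m}\Big]^{2(m-1)},
$$

where $C$ depends only on $\alpha$. For $U_1'=\frac1N\sum_t\Phi_1(x_tx_t^\top-H,0)$, the bound with $m=1$ holds with $\sigma^2$ deleted.

It remains to choose $\Gamma$. For small $m/N$, a sector makes the terms decay geometrically. For larger $m/N$, circles centered at $1$ make them exponentially small, provided that $(1-\delta)^2+\nu\delta^2<1$. This is the condition $\delta<2/\alpha$.

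## 5 The Effect of Finitely Many Orders

Given the sample, the $M$ runs are i.i.d. with mean $\hat w$. Unconditionally, each has the law of $\bar w$. Expanding the square gives

$$
\mathbb E\,\mathcal E(\hat w_M)=\Big(1-\frac1M\Big)\mathbb E\,\mathcal E(\hat w)+\frac1M\,\mathbb E\,\mathcal E(\bar w). \tag{2}
$$

Combining (1), (2) and Theorem 2 with $\delta=1/\alpha$ yields the following.

**Corollary 8.** In the setting of (1), if $D+1\le cN$, then for every $M\ge1$,

$$
\mathbb E\,\mathcal E(\hat w_M)\asymp\mathrm{Bias}+\sigma^2\frac DN+\frac{\mathrm{Init}}M\cdot\frac DN .
$$

Since $\mathrm{Init}\le\|\eta_0\|_H^2$, a number of runs equal to the signal-to-noise ratio $\|\eta_0\|_H^2/\sigma^2$ suffices to absorb the third term.

Without noise, the rate itself changes. Take Gaussian data with $\lambda_i=i^{-b}$ for some $b>1$, a fixed stepsize allowed in (1), and $\eta_0$ equal to the top eigenvector. The risk is of order $N^{-2}(1+N^{1/b}/M)$. Reaching the rate $N^{-2}$ therefore takes on the order of $N^{1/b}$ runs, and no fewer.

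## 6 Discussion

Averaging over orders reduces the stability condition of SGD to its one-dimensional form. It also makes the leading term of the risk independent of the fourth moments of the data.

**Computation.** Corollary 8 concerns a procedure that costs $M$ parallel passes. At large stepsizes our results are statistical rather than algorithmic, and Theorem 4 rules out plain Monte Carlo. We do not know whether $\hat w$ can be approximated in polynomial time throughout the range of Theorem 1.

**Remaining cases.** We do not treat the boundary $\gamma\lambda_1=2/\alpha$ or burn-in lengths $0<s<N/2$. For kurtosis below $3$, we prove stability for $\gamma\lambda_1<2/3$ and leave the exact threshold open.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 5

The centered iterates satisfy $\eta_t=(I-x_tx_t^\top)\eta_{t-1}+\xi_tx_t$. Hence $\hat w-w^*$ is a symmetric function of $X_1,\dots,X_N$ that is affine in each argument. Its part of degree $m$ therefore has the form

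$$
U_m=\sum_{t_1<\dots<t_m}\phi_m(X_{t_1},\dots,X_{t_m})
$$

for a single symmetric $m$-linear map $\phi_m$. Setting all arguments equal shows that $\binom Nm\phi_m(X,\dots,X)=\Phi_m(X)$. The $X_t$ are independent and centered, so terms with different index sets are uncorrelated.

Define the symmetric tensor $T_{k_1\dots k_m}=a^\top\phi_m(e_{k_1},\dots,e_{k_m})$. Orthonormality of the $\varepsilon_k$ gives $\mathbb E\langle a,U_m\rangle^2=\binom Nm\|T\|_F^2$. The complex Wick formula gives $\mathbb E|a^\top\Phi_m(G,h)|^2=\binom Nm^2m!\,\|T\|_F^2$. The claim follows because $\binom Nm m!=(N)_m$. ∎

### A.2 Proof of Lemma 6

By scaling, assume $\nu=\tau=\|B\|=1$; the degenerate cases are immediate. Put $F=\|B\|_F\ge1$. Write $W=W(g)$, a linear function of a standard complex Gaussian vector $g$. Cauchy–Schwarz and the hypothesis give

$$
\|W(v)\|\le|v|\qquad\text{for every deterministic }v. \tag{3}
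$$

Let $P_j=(WB)^{j-1}W$. We first show that, for unit vectors $a$ and $b$,

$$
\|a^\top P_mb\|_{L^2}\le4m^{3/2}\Big[(m!)^{\frac1{2m}}+C_0\sqrt{F^2+\log m}\Big]^{m-1}. \tag{4}
$$

**Step 1: random test vectors.** Let $g'$ be a standard complex Gaussian vector, and put $a'=B^\top g'/|B^\top g'|$. We claim that for every fixed $v$,

$$
\mathbb P\big(|a'^\top v|\ge\tfrac12|Bv|\big)\ge\omega:=\tfrac12e^{-2F^2}. \tag{5}
$$

We may assume $Bv\ne0$. Split $g'$ into its component along $\overline{Bv}$, with coefficient $g'_1$, and an independent orthogonal remainder $g'_\perp$. Then $|g'^\top Bv|=|g_1'|\,|Bv|$. The event $|g_1'|^2\ge2F^2$ has probability $e^{-2F^2}$. By Markov's inequality, the event $|B^\top g'_\perp|^2\le2F^2$ has probability at least $\frac12$. When both occur, $|B^\top g'|\le2|g_1'|$, which proves (5).

Let $b'$ be an independent vector built in the same way from $B^\top$ in place of $B$. Fix a matrix $P$ and a unit vector $e$ with $|e^\top BPB|=\|BPB\|$. Applying (5) to $b'$ and the vector $P^\top B^\top e$ gives $|BPb'|\ge\frac12\|BPB\|$ with probability at least $\omega$. Applying (5) to $a'$ then gives

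$$
\mathbb P\big(|a'^\top Pb'|\ge\tfrac14\|BPB\|\big)\ge\omega^2. \tag{6}
$$

**Step 2: a majorizing sequence.** Put $t_0=1+\sqrt{4F^2+\log(144m)}$ and $\ell_0=1$. For $j\ge1$, define recursively

$$
Q_j(t)=\sum_{k=1}^jt^k\sum_{\substack{i_0+\dots+i_k=j-k\\ i_0,\dots,i_k\ge0}}\ell_{i_0}\cdots\ell_{i_k},\qquad \ell_j=8Q_j(t_0).
$$

Let $K=64t_0$ and $S_n=\sum_{j\le n}\ell_jK^{-j}$. If $S_{n-1}\le2$, then

$$
S_n\le1+8\sum_{k\ge1}64^{-k}2^{k+1}<2 .
$$

By induction, $\ell_j\le K^j$ for all $j$. The inner sum in $Q_j$ has $\binom jk$ terms, so

$$
Q_m(t)\le(K+t)^m-K^m\le mt(K+t)^{m-1}. \tag{7}
$$

**Step 3: induction on the length.** Call $|a^\top P_jB|$, $|BP_jb|$ and $\|BP_jB\|$ the *blocks of length $j$*. We claim that, for $1\le j\le m$ and all fixed unit $a,b$, each block of length $j$ exceeds $\ell_j$ with probability at most $1/(12m)$.

Assume this for all lengths below $j$. Fix $a,b$ and put $f(g)=a^\top P_jb$. Since $f(e^{i\vartheta}g)=e^{ij\vartheta}f(g)$, the law of $f$ is rotation invariant. Let $A$ be the closed set on which $\operatorname{Re}f\le0$ and every block of length $i<j$ is at most $\ell_i$. Then $\mathbb P(A)\ge\frac12-\frac14=\frac14$.

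Let $T$ be the distance from $g$ to $A$, and let $\Psi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Ledoux and Talagrand, 1991) states, in our normalization, that $\mathbb P(T\le r)\ge\Psi(\Psi^{-1}(\mathbb P(A))+\sqrt2\,r)$. Since $\Psi^{-1}(\frac14)>-\sqrt2$,

$$
\mathbb P(T>1+r)\le e^{-r^2}\qquad(r\ge0). \tag{8}
$$

Let $g_0$ be a nearest point of $A$. By (3), $W(g)=W(g_0)+E$ with $\|E\|\le T$. Expand $f(g)$ in powers of $E$. The term without $E$ is $f(g_0)$, whose real part is nonpositive. In a term with $k\ge1$ copies of $E$, these copies cut the product into $k+1$ pieces of total length $j-k$. A piece of length zero is $a^\top$, $B$ or $b$, and has norm one. The norm of any other piece is a block evaluated at $g_0$. Hence

$$
\operatorname{Re}f(g)\le Q_j(T). \tag{9}
$$

Rotation invariance gives $\mathbb P(|f|>2r)\le3\,\mathbb P(\operatorname{Re}f>r)$. With (8) and (9), this yields, for all unit $a,b$,

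$$
\mathbb P\big(|a^\top P_jb|>\ell_j/4\big)\le3e^{-(t_0-1)^2}=\frac{\omega^2}{12m}.
$$

Now replace $a$, $b$ or both by the test vectors of Step 1, drawn independently of $g$. If the corresponding block exceeds $\ell_j$, then by (5) or (6) the event on the left has conditional probability at least $\omega^2$. So each block exceeds $\ell_j$ with probability at most $1/(12m)$, and the induction is complete.

**Step 4: the second moment.** Take $j=m$. By (8), $\|T\|_{L^{2m}}\le1+(m!)^{1/(2m)}\le2\sqrt m$. Rotation invariance gives $\|f\|_{L^2}=2\|(\operatorname{Re}f)_+\|_{L^2}$. By (9), (7) and Hölder's inequality,

$$
\|f\|_{L^2}\le2m\,\|T\|_{L^{2m}}\big(K+\|T\|_{L^{2m}}\big)^{m-1}.
$$

This proves (4), since $K+1\le C_0\sqrt{F^2+\log m}$.

**Step 5: adding $u$.** The circular Gaussian matrix

$$
\widetilde W=(1+1/m)^{-1/2}\begin{pmatrix}W&u/\sqrt m\\0&0\end{pmatrix}
$$

satisfies the hypothesis with $\nu=1$, by the triangle and Cauchy–Schwarz inequalities. Apply (4) to $\widetilde W$ and $B\oplus0$, with $b$ the last basis vector. The resulting product equals $(1+1/m)^{-m/2}m^{-1/2}\,a^\top(WB)^{m-1}u$. The lemma follows since $4\sqrt e<7$. ∎

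### A.3 Proof of Lemma 7

**Variance bounds.** Put $W=H^{-1/2}GH^{-1/2}$, $\tilde h=H^{-1/2}h$ and $\tilde x=H^{-1/2}x$. Assumption 3 gives $\mathbb E|b^\top\tilde h|^2\le\sigma^2|b|^2$ for complex $b$. We show that $W$ satisfies the hypothesis of Lemma 6 with $\nu=\alpha-1$.

Let $b=b_1+ib_2$ be a unit vector, and put $A=b_1b_1^\top+b_2b_2^\top$ and $t=|b^\top b|^2\in[0,1]$. Direct calculation gives $2\operatorname{tr}A^2=1+t$. For an independent real vector $v\sim\mathcal N(0,A)$,

$$
3\,\mathbb E|b^\top\tilde x|^4=\mathbb E\langle v,\tilde x\rangle^4\le\alpha\,\mathbb E|v|^4=\alpha(2+t).
$$

Since $\alpha\ge3$,

$$
\mathbb E|b^\top Wb|^2=\mathbb E|b^\top\tilde x|^4-t\le\frac{\alpha(2+t)}3-t\le\alpha-1 .
$$

Write $W=W(g)$. By Cauchy–Schwarz, $|b^\top W(v)b|\le\sqrt\nu\,|v|$ for every deterministic $v$. A complex symmetric matrix $S$ satisfies $\|S\|=\max_{|b|=1}|b^\top Sb|$, by the Takagi factorization. Hence $\|W(v)\|\le\sqrt\nu\,|v|$. Finally, $\mathbb E|a^\top Wb|^2=\max_{|v|=1}|a^\top W(v)b|^2\le\nu|a|^2|b|^2$.

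**A contour formula.** Let $R=(zI-H)^{-1}$. For small $(G,h)$, Cauchy's formula gives

$$
\Phi(G,h)=\frac1{2\pi i}\oint_\Gamma(zI-H-G)^{-1}\big(p(z)\eta_0+q(z)h\big)\,dz .
$$

Expand the resolvent and compare homogeneous parts. For all $(G,h)$ and $m\ge1$, this gives

$$
\Phi_m(G,h)=\frac1{2\pi i}\oint_\Gamma(RG)^{m-1}R\big(p(z)\,GR\eta_0+q(z)h\big)\,dz .
$$

The difference $p-\tilde p$ is $1/(Nz)$ or $0$. So replacing $p$ by $\tilde p$ and $q$ by $-\tilde p/z$ changes the integrand by a rational function that is $O(|z|^{-2})$ at infinity and has all its poles inside $\Gamma$. The integral is therefore unchanged, and

$$
a^\top\Phi_m(G,h)=\frac1{2\pi i}\oint_\Gamma\tilde p(z)\,a_z^\top(WB_z)^{m-1}u_z\,dz,
$$

where $a_z=H^{1/2}Ra$, $B_z=HR$ and $u_z=WH^{1/2}R\eta_0-\tilde h/z$.

Admissibility gives $\|B_z\|\le\rho$ and

$$
|a_z|\le9\|a\|_V,\qquad\|B_z\|_F\le9\sqrt D,\qquad|H^{1/2}R\eta_0|\le9N\sqrt{\mathrm{Bias}},\qquad|z|^{-1}\le9N .
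$$

Thus Lemma 6 applies with $\tau=9N(\sqrt{\nu\,\mathrm{Bias}}+\sigma)$. Minkowski's integral inequality and Lemma 5 give the stated bound. Setting $h=0$ gives the bound for $U_1'$. ∎

### A.4 Proof of Theorem 1

Since $\Phi_1(0,\zeta)=q(H)\zeta$, we have $\Delta=U_1'+\sum_{m\ge2}U_m$, a sum of centered uncorrelated terms. By Lemma 7, it suffices to choose contours for which

$$
E_1\le\frac CN,\qquad\sum_{m=2}^NE_m\le\frac{C(D+1)}{N^2}. \tag{10}
$$

Note that $\delta<2/3$ and $N\ge1/c$.

**Low degrees.** Let $\Gamma$ consist of three parts:

- the arc $|z|=1/N$, $|\arg z|\ge\pi/3$;
- the two segments $\arg z=\pm\pi/3$, $1/N\le|z|\le5/6$;
- the arc $|z|=5/6$, $|\arg z|\le\pi/3$.

On the first two parts $|z-\lambda|\ge(|z|+\lambda)/2$, and on the third $|z-\lambda|\ge1/6$. So $\Gamma$ is admissible.

On the first part $|\tilde p|\le e$. On the other two, $|1-z|^2\le1-|z|+|z|^2\le1-|z|/6$, so $|\tilde p(z)|\le|1-z|^{N/2}\le e^{-N|z|/24}$. Hence $J$ is bounded by an absolute constant. Using $(N)_m\ge(N/e)^m$ and $(m!)^{1/m}\le m$, we obtain

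$$
E_m\le\frac{Cm^4}N\Big(\frac{C_1(D+m)}N\Big)^{m-1},
$$

with $C_1\ge1$ depending only on $\alpha$. This gives the first bound in (10).

Put $\theta_0=1/(4C_1)$ and take $c\le\theta_0$. For $m\le\theta_0N$, the ratio in parentheses is at most $1/2$. It is also at most $C_1m(D+1)/N$. Therefore

$$
\sum_{2\le m\le\theta_0N}E_m\le\frac{C(D+1)}{N^2}\sum_{m\ge2}m^52^{-(m-2)} .
$$

**High degrees.** Let $\mathsf h(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$ and

$$
\psi(\theta,r)=2\log(1+r)+\theta\log\frac{\nu\delta^2}{(r+\delta)^2}-\mathsf h(\theta).
$$

The hypothesis $\delta<2/\alpha$ says that $(1-\delta)^2+\nu\delta^2<1$. We claim that every $\theta\in(0,1]$ admits some $r>0$ with $\psi(\theta,r)<0$. By continuity, it is enough to find $r\ge0$.

- For $\delta\le\theta<1$, take $r=(\theta-\delta)/(1-\theta)$. Then $1+r=(1-\delta)/(1-\theta)$ and $r+\delta=\theta(1+r)$. By concavity of the logarithm,
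$$
\psi(\theta,r)=(1-\theta)\log\frac{(1-\delta)^2}{1-\theta}+\theta\log\frac{\nu\delta^2}\theta\le\log\big((1-\delta)^2+\nu\delta^2\big)<0 .
$$
- For $0<\theta<\delta$, take $r=0$. The function $\psi(\cdot,0)$ is convex and vanishes at $0$. By the previous case it is negative at $\delta$, so it is negative at $\theta$.
- For $\theta=1$, take $r$ large, since $\psi(1,r)\to\log(\nu\delta^2)<0$.

By compactness, there are $\kappa>0$ and a finite set $\mathcal R\subset(0,\infty)$ such that each $\theta\in[\theta_0,1]$ has $\psi(\theta,r)\le-2\kappa$ for some $r\in\mathcal R$. Both depend only on $\alpha$ and $\delta$.

For $m>\theta_0N$, choose such an $r$ for $\theta=m/N$, and let $\Gamma$ be the circle $|1-z|=1+r$. On it, $|z-\lambda|\ge r+\lambda$. If $c\le\min\mathcal R$, then $r\ge1/N$, so $\Gamma$ is admissible, with

$$
\rho=\frac\delta{r+\delta},\qquad J\le2\pi N(1+r)^{N+1}.
$$

We have $(m!)^{1/(2m)}\ge\sqrt{\theta_0N/e}$, while $(D+\log N)/N$ tends to zero with $c$. For $c$ small enough, the bracket in $E_m$ is therefore at most $e^{\kappa/2}\rho\,(m!)^{1/(2m)}$. Using $\binom Nm\ge e^{N\mathsf h(m/N)}/(N+1)$, we get

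$$
E_m\le CN^6e^{\kappa N}(1+r)^{2N}(\nu\rho^2)^m\binom Nm^{-1}\le CN^7e^{N(\psi(m/N,r)+\kappa)}\le CN^7e^{-\kappa N}.
$$

These terms sum to at most $C/N^2$, which proves (10).

**Infinite dimension.** Project $x$, $w_0$ and $w^*$ onto the first $d$ eigenvectors of $H$, and keep the same $\xi$. The assumptions are preserved, and neither $D$ nor $\mathrm{Bias}$ increases. The corresponding remainders converge to $\Delta$ for every sample, so Fatou's lemma gives the bound on $\mathbb E\langle a,\Delta\rangle^2$. The identity $\mathbb E\Delta=0$ follows by taking expectations in the SGD recursion. ∎

### A.5 Proof of Theorem 2

Let $\gamma\lambda\le1$ and $u=N\gamma\lambda$. We use the inequalities $1-t\gamma\lambda\le(1-\gamma\lambda)^t\le(1+t\gamma\lambda)^{-1}$. For both averaging schemes, they give

$$
0\le p(\lambda)\le2\min\{1,1/u\},\qquad0\le1-p(\lambda)\le\min\{1,u\}.
$$

For $s=0$ we have $p(\lambda)=(1-(1-\gamma\lambda)^N)/u$, and they also give

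$$
p(\lambda)\ge\frac1{1+u},\qquad1-p(\lambda)\ge\frac1N\sum_{t<N}\frac{t\gamma\lambda}{1+u}\ge\frac u{4(1+u)}. \tag{11}
$$

The lower bound on $\mathcal I$ follows from (11).

Let $\Lambda=q(H)\frac1N\sum_t\xi_tx_t$. Then

$$
\mathbb E\|\Lambda\|_H^2\le\frac{\sigma^2}N\sum_i(1-p(\lambda_i))^2\le\sigma^2\frac DN,
$$

and the first inequality is an equality in the well-specified case. Since $\operatorname{tr}(HV)\le D$, Theorem 1 gives

$$
\mathbb E\|\Delta\|_H^2\le\frac{CD}N\Big(\mathrm{Bias}+\sigma^2\frac{D+1}N\Big)\le\frac{C(D+1)}N\Big(\mathrm{Bias}+\sigma^2\frac DN\Big). \tag{12}
$$

The first claim now follows from $2\,\mathbb E\,\mathcal E(\hat w)=\|p(H)\eta_0\|_H^2+\mathbb E\|\Lambda+\Delta\|_H^2$.

For the second claim, $\mathbb E[\Delta\mid x_t,y_t]=\frac1N\Phi_1(x_tx_t^\top-H,0)$ depends only on $x_t$. So $\mathbb E[\xi\mid x]=0$ makes $\Delta$ and $\Lambda$ uncorrelated, and

$$
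\mathbb E\,\mathcal E(\hat w)=\mathcal I+\tfrac12\mathbb E\|\Delta\|_H^2 .
$$

This identity does not use the condition on $D$. Combining it with (12) and the lower bound on $\mathcal I$ finishes the proof. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 3

Take $\gamma=1$ and write $\lambda=\lambda_1$. Condition on $(x_t[1],\xi_t)_{t\le N}$. Since $\hat w$ is affine in each $X_t$, its conditional mean is obtained by replacing $x_tx_t^\top$ with $\operatorname{diag}(x_t[1]^2,\lambda_2,\dots)$ and $\xi_tx_t$ with $(\xi_tx_t[1],0,\dots)$. The first coordinate of this conditional mean is the order average for the one-dimensional problem. By Jensen's inequality, we may assume the dimension is one.

Now $G$ and $h$ are independent, with $\mathbb E|G|^2=\nu\lambda^2$ and $\mathbb E|h|^2=\sigma^2\lambda$. Let $q_k=q^{(k)}(\lambda)/k!$. Then $\Phi_{k+1}(G,h)$ is $q_kG^kh$ plus a multiple of $G^{k+1}$, and these two terms are orthogonal. Since $\mathbb E|G|^{2k}=k!\,(\nu\lambda^2)^k$, Lemma 5 gives

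$$
\mathbb E\,\mathcal E(\hat w)\ge\frac{\sigma^2\lambda^2}{2N}\sum_{k=0}^{N-2}q_k^2(\nu\lambda^2)^k\binom{N-1}k^{-1}.
$$

We have $q(z)=\sum_{j=0}^{N-2}c_j(1-z)^j$, with $c_j\ge0$ and $c_{N-2}\ge1/N$. If $\lambda\le1$, it follows that

$$
|q_k|\ge\frac1N\binom{N-2}k(1-\lambda)^{N-2-k}.
$$

Using $\binom{N-1}k\le N\binom{N-2}k$ and the binomial theorem, we obtain the lower bound $\frac{\sigma^2\lambda^2}{2N^4}\big((1-\lambda)^2+\nu\lambda^2\big)^{N-2}$, as claimed. If $\lambda>1$, the single term $k=N-2$ is at least $\sigma^2\nu^{N-2}/(2N^4)$, which is the claim for $\mu=1$. ∎

### B.2 Proof of Theorem 4

**Part 1.** Here $\alpha=3$ and $\gamma\lambda_1=1/2<2/3$. Also $D\le\lceil\sqrt N\rceil+2$ and $\mathrm{Bias}\le(N\gamma\lambda_*)^{-2}=16/\sqrt N$. Theorem 2 applies for all large $N$.

**Part 2.** Suppose first that $\gamma\le2N^{-1/4}$, so that $N\gamma\lambda_*\le1$. The mean of $\hat w_M-w^*$ is $p(H)\eta_0$. By (11), the excess risk is at least $\frac12p(\lambda_*)^2\ge\frac18$.

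Otherwise $\gamma^2\operatorname{tr}(H^2)\ge4$. For Gaussian data, the covariance of $\eta_t=w_t-w^*$ given the first $t-1$ examples is

$$
\gamma^2\big[(1+\|\eta_{t-1}\|_H^2)H+H\eta_{t-1}\eta_{t-1}^\top H\big].
$$

So $\eta_t$ minus its conditional mean has expected squared $H$-norm at least $4\,\mathbb E\|\eta_{t-1}\|_H^2$. Since $\|\eta_0\|_H=1$, induction shows that this is at least $4^t$. Given the first $N-2$ examples, the only random term in $\bar w$ is $w_{N-1}/N$. Hence $\mathbb E\,\mathcal E(\bar w)\ge4^{N-1}/(2N^2)$, and (2) gives the claim.

**Part 3.** The small eigenvalues contribute to $\mathbf X\mathbf X^\top$ the matrix $N^{-3}YY^\top$, where $Y$ is an $N\times N^4$ standard Gaussian matrix. Since $\mathbb E\|N^{-4}YY^\top-I\|_F^2\le2/N^2$, with probability tending to one we have

$$
\mathbf X\mathbf X^\top\succeq\tfrac N2I,\qquad|\mathbf Xv|^2\le2N\lambda_*,\qquad|\mathbf y|^2\le4N .
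$$

On this event, every estimator $w$ of the stated form satisfies

$$
\sqrt{\lambda_*}\,|\langle v,w\rangle|\le\sqrt{\lambda_*}\cdot\sqrt{2N\lambda_*}\cdot\frac4N\cdot2\sqrt N=8\sqrt2\,\lambda_*\to0 .
$$

Since $\sqrt{\lambda_*}\langle v,w^*\rangle=1$, its excess risk is at least $\frac12-o(1)$. ∎
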